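\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}

\title[A short proof of Gumbel convergence]{A Short Proof of Gumbel Convergence for Maximal Packing Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_n$ be i.i.d.\ points of a compact set $\M\subset\R^d$. Louhichi obtained a Gumbel limit for the probability that every ball of a maximal packing of $\M$, with a suitable radius, contains a sample point. We give a short and self-contained proof of this theorem.

The sample points are replaced, one at a time, by objects that hit the different balls independently. If each ball has mass at most $p$, one replacement changes the probability by at most $p^2$, and after $n$ replacements the probability is an explicit product. The proof needs no inclusion--exclusion, Poissonization, Stein's method or Lambert function. It applies to all packings, and shows exactly for which of them the Gumbel limit holds.
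\end{abstract}

\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification:} 60D05, 60G70, 60C05, 60F05, 52C17.}

\section{Introduction}

How closely a random sample approximates its support is a basic question in set estimation and in topological inference \cite{Fasy}. A common way to study it is to replace the support by finitely many well separated points, and to ask whether each of them has a sample point nearby.

Let $\M\subset\R^d$ be compact, and write $B(x,\varepsilon)$ for the closed Euclidean ball with center $x$ and radius $\varepsilon$. An \emph{$\varepsilon$-packing} of $\M$ is a nonempty set $\{c_1,\dots,c_P\}\subset\M$ for which the balls $B(c_j,\varepsilon)$ are pairwise disjoint. The largest possible value of $P$ is denoted by $P(\M,\varepsilon)$. We call a packing \emph{maximal} when it has this cardinality.

In \cite[Theorem 3.4]{Lou}, Louhichi gives explicit sequences $\alpha_n$ and $\beta_n$ such that, under assumptions recalled below, a sample of size $n$ meets all the balls of a maximal $(\alpha_nu+\beta_n)$-packing with probability tending to $\exp(-e^{-u})$. Her proof compares the inclusion--exclusion formula, term by term, with the expansion of a product, and then identifies the normalization through the Lambert function. Gumbel laws for the coverage of a whole domain, which is a different problem, can be found in \cite{Penrose}.

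Since the balls are disjoint, Louhichi's question is a coupon collector problem in which the coupons have nearly equal probabilities and some draws give no coupon. The Gumbel law for equal probabilities is due to Erd\H{o}s and R\'enyi \cite{ER}. Empty draws are treated in \cite{SC}, and \cite{KSC} is a general account.

Two standard methods avoid inclusion--exclusion in such problems. One is the Stein--Chen method \cite[Chapter 6]{BHJ}, which needs a Poisson approximation theorem and a coupling. The other, and the simplest we know, is Poissonization \cite{Holst}; see \cite[Proposition 11.8]{Curien} and \cite{Ilienko} for recent presentations. It has three steps: the splitting property of the Poisson law makes the balls independent, the random sample size is shown to be concentrated, and a de-Poissonization argument returns to the fixed sample size.

Our proof keeps the sample size fixed and replaces these three steps by one observation. A sample point and a family of independent coins, one for each ball, have the same chance of hitting any one given ball. Their chances of hitting two or more given balls are $0$ and at most $p^2$ respectively, where $p$ is the largest mass of a ball. Exchanging the points for coins, one point at a time, therefore makes the balls independent at a total cost of at most $np^2$. This is Lemma~\ref{key}. The rest of the proof is the evaluation of a product.

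Exchanging independent variables one at a time is Lindeberg's idea \cite{Lindeberg}, and McDiarmid \cite{McD} used a similar interpolation to compare probabilities of increasing events. Coupons that are general random subsets are studied in \cite{FLM}. The lower bound in Lemma~\ref{key} is a known consequence of negative association \cite{JP,DR}. We do not know a reference for the upper bound, or for this way of proving the Gumbel limit. None of the works above is used in the proof.

One point about the statement needs care. An earlier version of \cite{Lou} assumed only that the ratio of $\ln P(\M,\varepsilon)$ to $\ln(c(\M)\varepsilon^{-b})+o(1)$ tends to $1$, and took ``maximal'' to mean that no ball can be added. Read literally, that statement is false; Section~\ref{examples} gives counterexamples. The revised version of \cite{Lou} assumes that $P(\M,\varepsilon)\sim c(\M)\varepsilon^{-b}$ and that the packing has the largest cardinality. We prove the revised theorem in full. Our necessary and sufficient condition also covers every case in which the conclusion of the earlier statement is true.

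Section~\ref{notation} contains the assumptions and Section~\ref{results} the statements. Examples are discussed in Section~\ref{examples}, and the proofs are in Section~\ref{proofs}. We write $x_n\sim y_n$ when $x_n/y_n\to1$.

\section{Notation and assumptions}\label{notation}

Let $X,X_1,X_2,\dots$ be i.i.d.\ random variables with values in $\M$, and put $\bbx_n=\{X_1,\dots,X_n\}$. The Hausdorff distance from the sample to $\M$ is
\[
d_H(\bbx_n,\M)=\sup_{x\in\M}\min_{1\le i\le n}\|x-X_i\|.
\]
The first assumption is that of \cite[Definition 2.3]{Lou}, except that we do not require $X$ to be uniformly distributed.

\begin{defi}\label{order}
Let $a,b,\alpha>0$. The variable $X$ satisfies the \emph{$(a,b)$-standard assumption with rate $\alpha$} if, for some $C,\varepsilon_0>0$,
\begin{equation}\label{mass}
\bigl|\PP(X\in B(x,\varepsilon))-a\varepsilon^b\bigr|\le C\varepsilon^{b+\alpha}
\qquad(x\in\M,\ 0<\varepsilon<\varepsilon_0).
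\end{equation}
\end{defi}

The second assumption is on the packing number.

\begin{enumerate}
\item[$(\mathcal P)$] For some $c(\M)>0$, we have $\ln P(\M,\varepsilon)=\ln(c(\M)\varepsilon^{-b})+o(1)$ as $\varepsilon\to0$. Equivalently, $\varepsilon^bP(\M,\varepsilon)\to c(\M)$.
\end{enumerate}

Given $\kappa>0$, define for $n\ge2$
\begin{equation}\label{sequences}
\alpha_n=\frac1{b\ln n}\Bigl(\frac{\ln n}{an}\Bigr)^{1/b},
\qquad
\beta_n=\Bigl(\frac{\ln n}{an}\Bigr)^{1/b}
\Bigl(1+\frac{\ln(a\kappa)-\ln\ln n}{b\ln n}\Bigr).
\end{equation}
For $\kappa=c(\M)$ these are the sequences of \cite{Lou}.

\section{Results}\label{results}

We start with the key lemma, which involves neither geometry nor asymptotics.

\begin{lem}\label{key}
Let $B_1,\dots,B_m$ be pairwise disjoint Borel sets. Put $p_j=\PP(X\in B_j)$ and $p=\max_jp_j$. Then, for every $n\ge1$,
\[
0\le\prod_{j=1}^m\bigl(1-(1-p_j)^n\bigr)
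-\PP\bigl(\bbx_n\cap B_j\ne\emptyset\text{ for all }j\bigr)\le np^2 .
\]
\end{lem}

\noindent{\bf Remark.} With $p_j=1/m$ and $n=\lfloor m\ln m+um\rfloor$, we have $np^2\to0$ and $m(1-1/m)^n\to e^{-u}$. So the lemma also gives the Erd\H{o}s--R\'enyi limit $\exp(-e^{-u})$ at once.

\medskip

The main theorem follows. Its part (ii) is \cite[Theorem 3.4]{Lou}.

\begin{theorem}\label{main}
Suppose that $X$ satisfies the $(a,b)$-standard assumption with rate $\alpha$. Fix $\kappa>0$ and $u\in\R$, and put $r_n=\alpha_nu+\beta_n$, which is positive for large $n$. For each such $n$, let $\{c_1,\dots,c_{P_n}\}$ be any $r_n$-packing of $\M$, and let
\[
E_n=\Bigl\{\{c_1,\dots,c_{P_n}\}\subset\bigcup_{i=1}^nB(X_i,r_n)\Bigr\}.
\]
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{equation}\label{formula}
\PP(E_n)=\exp\Bigl(-(1+o(1))\,e^{-u}\,\frac{P_nr_n^b}{\kappa}\Bigr)
+O\Bigl(\frac{\ln^2n}{n}\Bigr).
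\end{equation}
Hence $\PP(E_n)\to\exp(-e^{-u})$ if and only if $P_nr_n^b\to\kappa$.
\item[(ii)] If $(\mathcal P)$ holds, $\kappa=c(\M)$, and the packings are maximal, then
\[
\lim_{n\to\infty}\PP(E_n)=\exp(-e^{-u}).
\]
\end{enumerate}
\end{theorem}

As in \cite{Lou}, this gives asymptotic confidence bounds for the support.

\begin{coro}\label{hausdorff}
Under the assumptions of Theorem~\ref{main}\,{\rm(ii)},
\[
\limsup_{n\to\infty}\PP\bigl(d_H(\bbx_n,\M)\le r_n\bigr)
\le\exp(-e^{-u})\le
\liminf_{n\to\infty}\PP\bigl(d_H(\bbx_n,\M)\le3r_n\bigr),
\]
and
\[
\liminf_{n\to\infty}\PP\Bigl(\bigcup_{j=1}^{P_n}B(c_j,r_n)\subset\bigcup_{i=1}^nB(X_i,2r_n)\Bigr)\ge\exp(-e^{-u}).
\]
\end{coro}

\section{Examples}\label{examples}

In both examples $X$ is uniformly distributed. Nothing in this section is needed for the proofs.

\subsection{The unit circle}
For $x\in\mathbb S^1$ and $0<\varepsilon<1$,
\[
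\PP(X\in B(x,\varepsilon))=\frac2\pi\arcsin\frac\varepsilon2=\frac\varepsilon\pi+O(\varepsilon^3),
\]
so \eqref{mass} holds with $a=1/\pi$, $b=1$ and $\alpha=2$. An $\varepsilon$-packing with $m\ge2$ points exists exactly when $m\arcsin\varepsilon<\pi$. Hence $(\mathcal P)$ holds with $c(\mathbb S^1)=\pi$, and Theorem~\ref{main}\,(ii) applies.

The circle also shows that both changes made in the revised version of \cite{Lou} are necessary.

\subsubsection*{The ratio form of $(\mathcal P)$ is not enough}
The ratio of $\ln P(\mathbb S^1,\varepsilon)$ to $\ln(\kappa/\varepsilon)$ tends to $1$ for every $\kappa>0$. For maximal packings, however, \eqref{formula} gives the limit $\exp(-(\pi/\kappa)e^{-u})$. This equals $\exp(-e^{-u})$ only when $\kappa=\pi$.

\subsubsection*{Maximality for inclusion is not enough}
Take $\kappa=\pi$, and place $P_n=\lceil3\pi/(4r_n)\rceil$ equally spaced points on the circle. Neighbors are at distance $(8/3+o(1))r_n$, and every point of the circle is within $(4/3+o(1))r_n$ of one of them. For large $n$ they therefore form an $r_n$-packing to which no ball can be added. By \eqref{formula}, the limit is $\exp(-\frac34e^{-u})$.

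\subsection{The unit sphere}
For $x\in\mathbb S^2$ and $0<\varepsilon\le2$, we have $\PP(X\in B(x,\varepsilon))=\varepsilon^2/4$. So \eqref{mass} holds with $a=1/4$ and $b=2$. Let $\delta_N$ be the largest possible minimal distance between $N$ points of $\mathbb S^2$. It is known that $N\delta_N^2\to8\pi/\sqrt3$; see \cite[Theorem 2.2]{BHS}. For $N=P(\mathbb S^2,\varepsilon)$ and small $\varepsilon$, we have $\delta_{N+1}\le2\varepsilon<\delta_N$. Hence $(\mathcal P)$ holds with $c(\mathbb S^2)=2\pi/\sqrt3$, in agreement with the revised version of \cite{Lou}.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{key}}
Put $J=\{1,\dots,m\}$ and $S_i=\{j\in J:X_i\in B_j\}$. Since the $B_j$ are disjoint, $S_i$ has at most one element. Let $T_1,\dots,T_n$ be random subsets of $J$ such that the $nm$ events $\{j\in T_i\}$ are mutually independent, are independent of the sample, and satisfy $\PP(j\in T_i)=p_j$.

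For every fixed $A\subset J$ and every $k$,
\begin{equation}\label{swap}
0\le\PP(A\subset T_k)-\PP(A\subset S_k)\le p^2 .
\end{equation}
Indeed, the two probabilities are equal if $|A|\le1$. If $|A|\ge2$, the first is $\prod_{j\in A}p_j\le p^2$ and the second is $0$.

For $0\le k\le n$, define
\[
f_k=\PP\bigl(T_1\cup\dots\cup T_k\cup S_{k+1}\cup\dots\cup S_n=J\bigr).
\]
Then $f_0$ is the probability in the lemma and, by independence, $f_n$ is the product in the lemma. For $1\le k\le n$, the random set
\[
A_k=J\setminus\bigl(T_1\cup\dots\cup T_{k-1}\cup S_{k+1}\cup\dots\cup S_n\bigr)
\]
is independent of $(S_k,T_k)$, and
\[
f_k-f_{k-1}=\PP(A_k\subset T_k)-\PP(A_k\subset S_k).
\]
Conditioning on $A_k$ and using \eqref{swap}, we get $0\le f_k-f_{k-1}\le p^2$. Summing over $k$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}}
Write $L=\ln n$ and $t=u+\ln(a\kappa)-\ln L$, so that $t=O(\ln L)$. By \eqref{sequences},
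\[
r_n=\Bigl(\frac L{an}\Bigr)^{1/b}\Bigl(1+\frac t{bL}\Bigr),
\qquad\text{hence}\qquad
anr_n^b=L+t+O\Bigl(\frac{t^2}L\Bigr)=L+t+o(1).
\]
In particular $r_n>0$ for large $n$, and $r_n^b\sim L/(an)\to0$.

The event $E_n$ says that $\bbx_n$ meets each of the disjoint balls $B_j=B(c_j,r_n)$. Let $p_j$ and $p$ be as in Lemma~\ref{key}; all the estimates below are uniform in $j$. Since $nr_n^{b+\alpha}=O\bigl(L(L/n)^{\alpha/b}\bigr)\to0$, assumption \eqref{mass} gives
\[
np_j=L+t+o(1),\qquad\text{and so}\qquad np^2=O(L^2/n).
\]
Therefore
\[
(1-p_j)^n=e^{-np_j+O(np^2)}\sim e^{-L-t}=\frac{e^{-u}L}{a\kappa n}\sim\frac{e^{-u}r_n^b}{\kappa}.
\]
This tends to $0$, and $\ln(1-q)\sim-q$ as $q\to0$. Thus
\[
\sum_{j=1}^{P_n}\ln\bigl(1-(1-p_j)^n\bigr)=-(1+o(1))\,e^{-u}\,\frac{P_nr_n^b}{\kappa}.
\]
Lemma~\ref{key} now gives \eqref{formula}, and the equivalence in (i) follows from it. Under the assumptions of (ii), $P_nr_n^b=P(\M,r_n)\,r_n^b\to c(\M)=\kappa$, so (ii) follows from (i). \qed

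\subsection{Proof of Corollary \ref{hausdorff}}
The centers $c_j$ lie in $\M$, so $d_H(\bbx_n,\M)\le r_n$ implies $E_n$. Every point of $\M$ is within $2r_n$ of some center, since otherwise it could be added to the packing. By the triangle inequality, $E_n$ therefore implies $d_H(\bbx_n,\M)\le3r_n$. It also implies that each $B(c_j,r_n)$ is contained in some $B(X_i,2r_n)$. The three bounds now follow from Theorem~\ref{main}\,(ii). \qed

\end{document}
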